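# A Logarithmic Barrier for Para-Gaussian Kernels: $1/n$ Expansions of ReLU Networks at All Depths

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a fixed depth, the para-Gaussian method of Nica and Ortmann gives the covariance kernel of a width-$n$ network to within $O(1/n^2)$. We determine how far expansions in $1/n$ can go when the depth is not fixed. Our setting is a bias-free ReLU network with critically scaled Gaussian weights, evaluated at two fixed distinct unit inputs. The first-order kernel stays accurate at every depth, and its worst error is $(18\pi^2\log n+O(1))/n^2$. No expansion of fixed order improves on this leading term, however its coefficients depend on the depth. Over depths up to $n^\beta$, with $\beta>1$, the best possible constant is $18\pi^2(\beta-1)/(\beta+1)$. We prove the same results, with explicit constants, for all normalised mixed moments of the two activations, and we resum the logarithm at infinite depth.

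## 1 Introduction

Wide neural networks are close to Gaussian on initialisation, and much of the theory of finite networks is built by expanding around this limit in powers of $1/n$, where $n$ is the width [Yai20, RYH22, Han24]. Nica and Ortmann [NO24] package the first correction as a *para-Gaussian* distribution. They compute how its kernels change across one ReLU layer with two inputs, and they propose iterating this step to reach deep networks. At a fixed depth the accuracy of such expansions is now understood. Under non-degeneracy assumptions, the para-Gaussian error is $O(n^{-2})$ [NO26], and higher Edgeworth expansions reach every power $n^{-m}$, with matching lower bounds [Cel26].

However, these rates do not say what happens as the depth $L$ grows. The usual expectation is that the true expansion parameter is $L/n$, so that a first-order formula has error $(L/n)^2$ and is useless beyond $L\approx n$. The law of a neuron does leave the perturbative regime there, since it acquires a log-normal scale [HN20].

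In this article, we show that the two-input kernel of a bias-free, critically initialised ReLU network behaves differently. Its first-order approximation is accurate at *all* depths, with a worst error of order $\log n/n^2$. This is also a lower bound for every expansion of fixed order in $1/n$, down to the leading constant. The results are stated in Section 2. We study one layer in Section 3 and add up the errors over many layers in Section 4. Section 5 gives an explicit formula at infinite depth.

## 2 Depth-Uniform Expansions

Let $\varphi(x)=\sqrt2\,(x)_+$, and consider two unit inputs at angle $\theta\in[0,\pi]$. The first pre-activations $(z^0_{1,i},z^0_{2,i})$, $1\le i\le n$, are iid centred Gaussian pairs with unit variances and correlation $\cos\theta$. Later layers are given by
$$z^{\ell+1}_{\alpha,i}=\frac1{\sqrt n}\sum_{j=1}^nW^{\ell+1}_{ij}\varphi(z^\ell_{\alpha,j}),\qquad \alpha\in\{1,2\},$$
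with independent $N(0,1)$ weights.

**Definition 1.** Fix integers $a,b\ge1$ and put $q=a+b$. The ***normalised mixed moment*** at depth $L$ is
$$M_{n,L}(\theta)=\frac{\mathbb E\big[\varphi(z^L_{1,1})^a\,\varphi(z^L_{2,1})^b\big]}{\mathbb E\big[\varphi(z^L_{1,1})^{q}\big]}\in[0,1].$$
An ***expansion of order $k$*** is any array $E_{n,L}=\sum_{i=0}^kc_i(L)n^{-i}$. Its real coefficients may depend arbitrarily on $L,\theta,a,b$, but not on $n$. Its error up to depth $\Lambda\le\infty$ is
$$\operatorname{err}_n(\Lambda)=\sup_{L\in\mathbb N_0,\ L\le\Lambda}|M_{n,L}(\theta)-E_{n,L}|.$$

For $a=b=1$ the denominator is $1$, and $M_{n,L}=\mathbb E[z^{L+1}_{1,1}z^{L+1}_{2,1}]$ is the kernel entry $K(1,2)$ of [NO24]. For $q=4$ the numerators are the fourth moments appearing in their kernel $C$.

At fixed depth, $M_{n,L}$ has an asymptotic series $\sum_i m^{(i)}_L(\theta)n^{-i}$, which we construct in Section 4.1. Its first term is the Gaussian approximation. We call $m_L^{(0)}+m_L^{(1)}/n$ the ***para-Gaussian approximation***. For $a=b=1$ it is the output of the recursion in [NO26], truncated at order $1/n$. (That recursion includes the dependence between neurons of a layer, which the one-step formula of [NO24] leaves out.)

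Throughout, we write
$$\kappa=9\pi^2ab(a+b),$$
so that $\kappa=18\pi^2$ for the covariance kernel.

**Theorem 2.** *There is a constant $C$, depending only on $a$ and $b$, such that for all $n\ge1$, $L\ge0$ and $\theta\in[0,\pi]$,*
$$\left|M_{n,L}(\theta)-m_L^{(0)}(\theta)-\frac{m_L^{(1)}(\theta)}n-\frac{\kappa}{n^2}\log\big(1+\theta\min(L,n)\big)\right|\le\frac C{n^2}.$$

Our main lower bound says that further powers of $1/n$ cannot remove this logarithm.

**Theorem 3.** *Fix $\theta\in(0,\pi]$ and $k\ge2$. (Lower orders are included by taking coefficients equal to zero.)*

*(i) **All depths.** The para-Gaussian approximation has $\operatorname{err}_n(\infty)=(\kappa\log n+O(1))/n^2$. For every expansion of order $k$ there is a constant $C$ such that, for all large $n$,*
$$\operatorname{err}_n(\infty)\ge\frac{\kappa\log n-C}{n^2}.$$

*(ii) **Polynomial depths.** For every $\beta>1$,*
$$\min_{\text{expansions of order }k}\ \limsup_{n\to\infty}\ \frac{n^2}{\log n}\operatorname{err}_n(n^\beta)=\kappa\,\frac{\beta-1}{\beta+1}.$$

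*(iii) **Proportional depths.** Some expansion of order $2$ has $\operatorname{err}_n(tn)=O(n^{-2})$ for every fixed $t$. If $t\ge t_0(k,\theta,a,b)$, then no expansion of order $k$ has $\operatorname{err}_n(tn)=o(n^{-2})$.*

*(iv) **Smaller depths.** For $0<\beta<1$, the coefficients $c_i=m^{(i)}$ give $\operatorname{err}_n(n^\beta)=O(n^{-(1-\beta)(k+1)})$.*

Thus every power of $1/n$ is attainable when $\beta<1$, while for $\beta>1$ the terms beyond second order gain nothing. This contrasts with the fixed-depth lower bounds of [Cel26], which decrease with the order of the expansion. The remainders in the expansions of [Han24, NO26] may depend on the depth, and we know of no earlier $o(1/n)$ approximation of the ReLU kernel that holds at all depths. Our theorems concern moments, and make no claim about densities.

The works closest to our method study the random angle between the two hidden vectors. Its one-layer fluctuations were computed in [LNR22, JN24], and a diffusion limit for $L\propto n$ was obtained in [LN24]. Matzberger and Prochno [MP26] showed, for antipodal inputs and $\sqrt n\ll L\ll n$, that the difference of the two lengths already exceeds the distance predicted at infinite width. Moments involve both the angle and the lengths. Weighting by the lengths gives the angle an extra drift, and this drift produces the logarithm.

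## 3 A Single Layer: The Transfer Operator

Let $h_\alpha=n^{-1/2}(\varphi(z^0_{\alpha,j}))_{j\le n}$ and $r_\alpha=|h_\alpha|$. Let $\Theta\in[0,\pi/2]$ be the angle between $h_1$ and $h_2$, with $\Theta=0$ if either vector vanishes. For bounded measurable $f$ on $[0,\pi]$, define
$$(Pf)(\theta)=\frac1{Z_n}\mathbb E\big[r_1^ar_2^bf(\Theta)\big],\qquad Z_n=\mathbb E\,r_1^q\ge1 .$$
The operator $P$ is positive, and $P1\le1$ by Hölder's inequality.

Given $z^0$ with $r_1r_2>0$, the pairs $(z^1_{1,i}/r_1,z^1_{2,i}/r_2)$ are iid Gaussian with unit variances and correlation $\cos\Theta$. Since $\varphi$ is positively homogeneous, induction gives
$$M_{n,L}=P^LJ,\qquad J:=M_{n,0}.\tag{1}$$
The function $J$ does not depend on $n$. At infinite width, $\Theta$ is replaced by the arc-cosine map $T$ of [CS09]:
$$\cos T(\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad T(\theta)=\theta-\frac{\theta^2}{3\pi}+O(\theta^3).\tag{2}$$
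For $\theta\in(0,\pi]$ we have $0<T(\theta)<\theta$ and $T(\theta)\le\pi/2$.

The angle shrinks with depth, so we need estimates that are uniform as $\theta\to0$. Put
$$D=\theta\frac{d}{d\theta},\qquad \tau_\ell(\theta)=\frac{\theta}{1+\ell\theta}.$$
Outside Section 4.4, constants never depend on $n$, on $\theta$ or on a layer index. We write $f=O_*(w)$ if $f$ is smooth on $(0,\pi]$ and $|D^jf|\le C_jw$ on $[0,\pi]$ for every $j\ge0$. Here $D^jf(0):=0$ for $j\ge1$.

A ***gauge*** is a non-decreasing function $w\ge0$ on $[0,\pi]$ such that $w(\theta)/\theta^2$ is non-increasing. We use the gauges $1,\theta,\theta^2,\tau_\ell,\tau_\ell^2$ and $\theta\tau_n$.

**Proposition 4.** *There are operators $A_0f=f\circ T$ and $A_if=\sum_{j=0}^{2i}c_{ij}\cdot(D^jf)\circ T$, with each $c_{ij}$ smooth on $[0,\pi]$, that have the following properties. Let $w$ be a gauge and $f=O_*(w)$.*

*(a) We have $A_if=O_*(w)$, and for every $k\ge0$,*
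$$Pf=\sum_{i=0}^kn^{-i}A_if+O(n^{-k-1}w).$$

*(b) We have $A_1f=\theta^2f''-q\theta f'+O(\theta w)$.*

*(c) We have $1-J=O_*(\theta^2)$, $A_11=-\psi$ and $1-P1=\psi/n+O(\theta^2/n^2)$, where*
$$\psi(\theta)=\frac{ab}8\,\mathbb E\Big[\big(\varphi(z^0_{1,1})^2-\varphi(z^0_{2,1})^2\big)^2\Big].$$
*The function $\psi/\theta^2$ is smooth and positive on $[0,\pi]$, and equals $ab$ at $0$.*

*The constants in (a) and (b) depend on $f$ and $w$ only through the constants $C_j$.*

The proof is in Appendix A.1. In the notation of [NO24, Theorem 3], $\psi=\frac{ab}4(6-\Gamma_2)$.

## 4 Many Layers: Where the Logarithm Comes From

We first describe the mechanism informally, for $a=b=1$. At angle $\theta$, a layer loses mass about $\theta^2/n$, so the total loss still to come is about $3\pi\theta/n$. The drift in Proposition 4(b) reduces the angle by an extra $2\theta/n$, which saves $6\pi\theta/n^2$ of that loss. In layer $\ell$ the angle is about $3\pi/\ell$, until it starts to decay exponentially at $\ell\approx n$. The savings therefore add up to $18\pi^2\log n/n^2$.

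To prove this, we use the telescoping identity familiar from weak error analysis [TT90]. For any bounded functions $F_0,F_1,\dots$,
$$P^LF_0-F_L=\sum_{j=0}^{L-1}P^j\big(PF_{L-1-j}-F_{L-j}\big).\tag{3}$$

### 4.1 The coefficients

Write $\theta_\ell=T^\ell(\theta)$, regarded as a function of $\theta$. The decay $\theta_\ell\sim3\pi/\ell$ is known [HDR19]. We need the following uniform estimates, which are proved in Appendix A.2.

**Lemma 5.** *We have $\theta_\ell\asymp\tau_\ell$ and $\sum_{j<\ell}\theta_j=3\pi\log(1+\ell\theta)+O(1)$. If $r\ge0$ is fixed and $f=O_*(\tau_m^r)$, then $f\circ T^j=O_*(\tau_{m+j}^r)$.*

Define $m_0^{(0)}=J$, $m_0^{(k)}=0$ for $k\ge1$, and
$$m^{(k)}_{\ell+1}=\sum_{i=0}^kA_im^{(k-i)}_\ell .$$
Then $m_\ell^{(0)}=J\circ T^\ell$, and for $k\ge1$,
$$m^{(k)}_\ell=\sum_{j<\ell}\sum_{i=1}^k\big(A_im^{(k-i)}_{\ell-1-j}\big)\circ T^j.\tag{4}$$

**Lemma 6.** *For every $k\ge0$,*
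$$M_{n,L}=\sum_{i=0}^km_L^{(i)}n^{-i}+O\big((L/n)^{k+1}\big).\tag{5}$$
*Moreover,*
$$m_\ell^{(0)}=1+O_*(\tau_\ell^2),\qquad m_\ell^{(1)}=-3\pi ab\,\theta+O_*(\theta^2)+O_*(\tau_\ell).\tag{6}$$

*Proof.* Induction on $k$ in (4), using Proposition 4(a) and Lemma 5 with $r=0$, gives $m_\ell^{(k)}=O_*((\ell+1)^k)$. Put $F_\ell=\sum_{i\le k}m_\ell^{(i)}n^{-i}$. Expanding $Pm_\ell^{(i)}$ to order $k-i$ gives
$$PF_\ell-F_{\ell+1}=O\big((\ell+1)^kn^{-k-1}\big).$$
Now (1) and (3) yield (5).

The first part of (6) follows from Proposition 4(c) and Lemma 5. It implies $A_1m_i^{(0)}=-\psi+O_*(\tau_i^2)$. Since $\tau_{\ell-1}\le(1+\pi)\tau_\ell$, equation (4) and Lemma 5 give
$$m_\ell^{(1)}=-\sum_{j<\ell}\psi(\theta_j)+O_*(\ell\tau_\ell^2),$$
and $\ell\tau_\ell^2\le\tau_\ell$. By (2) and Proposition 4(c),
$$\chi:=\psi-3\pi ab\,(\theta-T)=O_*(\theta^3).\tag{7}$$
Hence
$$\sum_{j<\ell}\psi(\theta_j)=3\pi ab\,(\theta-\theta_\ell)+\sum_{j<\ell}\chi(\theta_j).$$
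By Lemma 5, $\theta_\ell=O_*(\tau_\ell)$, and the last sum is $O_*(\sum_j\tau_j^3)=O_*(\theta^2)$. $\square$

### 4.2 The accumulated angle

Let $\iota(\theta)=\theta$ and $p_j=P^j\iota$.

**Lemma 7.** *There is $n_0=n_0(a,b)$ such that, for $n\ge n_0$,*
$$\sum_{j\ge0}P^j(\iota^2)\le C,\qquad P^j\tau_m\le\frac C{j+m+1},\tag{8}$$
$$\sum_{j<L}p_j=3\pi\log\big(1+\theta\min(L,n)\big)+O(1).\tag{9}$$

*Proof.* Proposition 4 gives
$$P\iota=T-\frac{q\theta}n+O\Big(\frac{\theta^2}n+\frac\theta{n^2}\Big).$$
By (2) and compactness, $\theta-T\ge2c\theta^2$ for some $c>0$. Since $q\ge2$, we get $P\iota\le(1-1/n)\iota-c\iota^2$ for large $n$. Applying $P^j$ gives
$$p_{j+1}\le(1-1/n)\,p_j-c\,P^j(\iota^2).\tag{10}$$
Summing over $j$ proves the first bound in (8).

Since $P^j1\le1$, Cauchy–Schwarz gives $P^j(\iota^2)\ge p_j^2$. So $p_{j+1}\le p_j-cp_j^2$, and therefore $p_j\le C/(j+1)$. As $\tau_m\le\min(\iota,C/(m+1))$, the second bound in (8) follows.

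Proposition 4(a) with $k=0$ gives $P\theta_m-\theta_{m+1}=O(\tau_m/n)$. By (3) with $F_m=\theta_m$, and by (8),
$$|p_j-\theta_j|\le\frac Cn\sum_{i<j}P^i\tau_{j-1-i}\le\frac{C'}n.$$
We may thus replace $p_j$ by $\theta_j$ for $j<\min(L,n)$ at a total cost of $O(1)$, and then apply Lemma 5. The remaining terms contribute $O(1)$, because (10) gives $\sum_{j\ge n}p_j\le np_n\le C$. $\square$

### 4.3 Proof of Theorem 2

By (6), $m_L^{(1)}$ is bounded uniformly in $L$ and $\theta$. Widths $n<n_0$ are therefore covered by enlarging $C$. Let $n\ge n_0$ and $F_\ell=m_\ell^{(0)}+m_\ell^{(1)}/n$. Then
$$PF_\ell-F_{\ell+1}=\Big(P-A_0-\frac{A_1}n\Big)m_\ell^{(0)}+\frac1n(P-A_0)m_\ell^{(1)}.$$

Write $m_\ell^{(0)}=1+O_*(\theta^2)$. Proposition 4(c) applies to the constant and Proposition 4(a) to the rest, so the first term is $O(\theta^2/n^2)$.

Since $m_\ell^{(1)}=O_*(\theta)$, the second term is $A_1m_\ell^{(1)}/n^2+O(\theta/n^3)$. By (6) and Proposition 4(a,b),
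$$A_1m_\ell^{(1)}=3\pi abq\,\theta+O(\theta^2+\tau_\ell).$$

Inserting these estimates in (3), we obtain
$$n^2(M_{n,L}-F_L)=\Big(3\pi abq+O\big(\tfrac1n\big)\Big)\sum_{j<L}p_j+O\Big(\sum_{j<L}P^j(\iota^2)+\sum_{j<L}P^j\tau_{L-1-j}\Big).$$
Both sums in the last term are $O(1)$ by (8). By (9), the first term is $\kappa\log(1+\theta\min(L,n))+O(1)$. $\square$

### 4.4 Proof of Theorem 3

In this subsection, constants may depend on $\theta$ and $k$. For $L\ge1$, Theorem 2 reads
$$n^2\big(M_{n,L}-m_L^{(0)}-m_L^{(1)}/n\big)=\kappa\log\min(L,n)+O(1).\tag{11}$$

**Upper bounds.** Part (iv) follows from (5), and the first claim of (i) from (11). For (ii) and (iii), take $c_0=m^{(0)}$, $c_1=m^{(1)}$ and $c_2(L)=\lambda\kappa\log(1+L)$. The error at $L=0$ is zero. For $L\ge1$, the error multiplied by $n^2$ is
$$\kappa\,\big|\log\min(L,n)-\lambda\log L\big|+O(1).$$
With $\lambda=1$, this is bounded on $L\le tn$. With $\lambda=2/(\beta+1)$, its maximum on $L\le n^\beta$ is $\kappa\frac{\beta-1}{\beta+1}\log n+O(1)$.

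**Lower bound in (i).** We may assume that $\operatorname{err}_n(\infty)$ is finite for $k+1$ distinct widths, since otherwise there is nothing to prove. Inverting a Vandermonde matrix then shows that each $c_i(L)$ is bounded in $L$.

Choose a sequence $L\to\infty$ along which $m_L^{(0)}$, $m_L^{(1)}$ and all the $c_i(L)$ converge. By (11), there is a fixed polynomial $Q$ such that, for all $n$,
$$\operatorname{err}_n(\infty)\ge\Big|Q(1/n)+\frac{\kappa\log n}{n^2}\Big|-\frac C{n^2}.$$
If $Q$ has a non-zero constant or linear term, the right side is at least $c/n$ for large $n$. Otherwise $Q(1/n)=O(n^{-2})$. The claim follows in both cases.

**Lower bound in (ii).** Suppose that $\operatorname{err}_n(n^\beta)\le\varepsilon\log n/n^2$ for all large $n$, where $0<\varepsilon<\infty$. Letting $n\to\infty$ at fixed $L$ forces $c_0=m^{(0)}$ and $c_1=m^{(1)}$. Put
$$Q_L(x)=\sum_{i=2}^kc_i(L)x^{i-2},\qquad N=\lceil L^{1/\beta}\rceil .$$
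For large $L$, (11) gives
$$\big|Q_L(1/n)-\kappa\log\min(L,n)\big|\le\varepsilon\log n+C\qquad\text{for all }n\ge N.\tag{12}$$

The polynomial $x\mapsto Q_L(x/N)$ has degree at most $k-2$. By (12) it is $O(\log N)$ at $x=1,\frac12,\dots,\frac1{k-1}$, so all its coefficients are $O(\log N)$. It follows that
$$Q_L(1/n)=Q_L(0)+O(1)\qquad\text{for all }n\ge N':=\lceil N\log N\rceil .$$
For large $L$ we have $N'\le L$. Comparing (12) at $n=N'$ and at $n=L$ gives
$$\kappa(\log L-\log N')\le\varepsilon(\log L+\log N')+O(1).$$
Since $\log N'/\log L\to1/\beta$, we conclude that $\varepsilon\ge\kappa(\beta-1)/(\beta+1)$.

**Lower bound in (iii).** By monotonicity we may take $t\ge k$ to be an integer. Suppose that $\operatorname{err}_n(tn)\le n^{-2}$ for all large $n$. As before, $c_0$ and $c_1$ are forced. For $L=tN$ with $N$ large,
$$|Q_L(1/n)-\kappa\log n|\le C\qquad\text{for }N\le n\le L,$$
where $C$ does not depend on $t$ or on the expansion. The same interpolation bounds $Q_L(x/N)-\kappa\log N$ on $[0,1]$ by a constant $C'(k,\theta,a,b)$. Taking $n=L$, that is $x=1/t$, gives $\kappa\log t\le C+C'$. This fails for large $t$. $\square$

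## 5 Infinitely Many Layers: Resumming the Logarithm

When $\theta$ is of order $1/n$, the logarithm in Theorem 2 is no larger than the remainder. At infinite depth we can identify the exact function that replaces it. Put $\Psi(\theta)=\sum_{j\ge0}\psi(\theta_j)$, and let $\gamma$ be a Gamma random variable with shape $q+1$ and scale $1$.

**Theorem 8.** *For all sufficiently large $n$, depending only on $a$ and $b$, the limit $M_{n,\infty}=\lim_{L\to\infty}M_{n,L}$ exists. Uniformly in $\theta\in(0,\pi]$,*
$$1-M_{n,\infty}(\theta)=\Big(1+O\big(\tfrac1n\big)\Big)\left[\frac{\Psi(\theta)}n-\frac\kappa{n^2}\,\mathbb E\log\Big(1+\frac{n\theta}{3\pi\gamma}\Big)\right].$$

The error here is relative, so the formula remains informative for arbitrarily close inputs. The Gamma law was suggested by Dufresne's identity for integrals of geometric Brownian motion [Duf90]. The proof, given in Appendix A.3, is a direct verification.

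## 6 Conclusion

For two-input moments of bias-free critical ReLU networks, the first correction in $1/n$ is accurate at every depth. Among expansions of fixed order, it is also the best depth-uniform approximation to leading order. The single non-polynomial term in Theorem 2 restores the fixed-depth accuracy $O(n^{-2})$.

Our lower bounds do not cover schemes that are non-polynomial in $1/n$, such as iterating the para-Gaussian recursion without truncation. We also leave open whether the lower bound in Theorem 3(iii) holds for every $t>0$.

## A Remaining Proofs

### A.1 Proof of Proposition 4

We use the classical expansion for a smooth function of sample means [Hal92], in coordinates that do not degenerate at $\theta=0$.

**Step 1: coordinates.** As in [NO24], write a Gaussian pair as $(\zeta_1,\zeta_2)=(R\cos\omega,R\cos(\omega-\theta))$, with $R$ Rayleigh and $\omega$ an independent uniform angle. Set
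$$X=\varphi(\zeta_1),\qquad Y=\frac{\varphi(\zeta_2)-\varphi(\zeta_1)}\theta,$$
so that $|X|,|Y|\le\sqrt2R$.

The moment $\mathbb E[\varphi(\zeta_1)^i\varphi(\zeta_2)^j]$ is constant if $ij=0$. Otherwise it is a constant multiple of
$$\int_{\theta-\pi/2}^{\pi/2}\cos^i\omega\,\cos^j(\omega-\theta)\,d\omega .$$
In both cases it is the restriction of an entire function of $\theta$. Hence $\mathbb E[X^iY^j]$ is $\theta^{-j}$ times an entire function. Being bounded, it extends smoothly to $[0,\pi]$. At $\theta=0$ we use the limit $(X,Y)=\sqrt2\,1_{g_1>0}\,(g_1,g_2)$, where $g_1,g_2$ are independent standard Gaussians.

Let $S=(S_1,S_2,S_3)$ be the average of $(X^2,XY,Y^2)$ over the $n$ neurons. Put $s(\theta)=\mathbb ES$ and $\Delta=S-s(\theta)$. For each fixed $r$ we have $\mathbb E|\Delta|^r=O(n^{-r/2})$. Each mixed moment $\mathbb E\Delta^\nu$ is a polynomial in $1/n$ with coefficients smooth in $\theta$, and it has no term of degree below $|\nu|/2$. At $\theta=0$,
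$$s(0)=(1,0,1),\qquad n\operatorname{Cov}(\Delta)=\begin{pmatrix}5&0&1\\0&2&0\\1&0&5\end{pmatrix}.\tag{13}$$

In these coordinates, when $r_1r_2>0$,
$$r_1^2=S_1,\qquad r_2^2=S_1+2\theta S_2+\theta^2S_3,\qquad \Theta=2\arctan\frac{\theta\sqrt{S_1S_3-S_2^2}}{r_1r_2+S_1+\theta S_2}.$$
At $S=s(\theta)$ we have $r_1=r_2=1$ and $\Theta=T(\theta)$. We also have $S_1S_3-S_2^2=\sin^2T(\theta)/\theta^2$ there, which is positive on all of $[0,\pi]$.

By compactness, there is $\delta>0$ such that these formulas define $r_1$, $r_2$ and $\Theta/\theta$ as smooth positive functions of $(S,\theta)$ on $\{|\Delta|\le\delta,\ 0\le\theta\le\pi\}$, with $T/2\le\Theta\le2T\le\pi$. In particular, $T/\theta$ is smooth and positive on $[0,\pi]$.

**Step 2: part (a).** Let $\Phi=r_1^ar_2^bf(\Theta)$. The gauge property gives
$$w(\Theta)\le(1+\Theta^2/\theta^2)\,w(\theta).\tag{14}$$
On $|\Delta|\le\delta$, an $S$-derivative of $\Phi$ of order $m$ is a combination of the values $(D^jf)(\Theta)$, $j\le m$, with coefficients smooth in $(S,\theta)$. It is therefore $O(w(\theta))$.

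For every realisation of the layer,
$$r_1r_2\Theta^2\le\frac{\pi^2}2r_1r_2(1-\cos\Theta)\le\frac{\pi^2}4|h_1-h_2|^2=\frac{\pi^2}4\theta^2S_3 .$$
Since $a,b\ge1$, this and (14) give $|\Phi|\le Cw(\theta)(1+|\Delta|)^q$.

Consequently, both on $|\Delta|\le\delta$ and off it, $\Phi$ differs from its Taylor polynomial of degree $2k+1$ at $s(\theta)$ by at most
$$Cw(\theta)\big(|\Delta|^{2k+2}+|\Delta|^{2k+2+q}\big).$$
This has expectation $O(n^{-k-1}w)$. In the expectation of the Taylor polynomial, the coefficient of $n^{-i}$ involves only derivatives of order at most $2i$.

The same argument expands $Z_n=\mathbb ES_1^{q/2}$, with leading term $1$. Dividing the two expansions gives the expansion in (a), with operators of the stated form. At $\theta=0$ it reduces to $Pf(0)=f(0)$. Finally, $A_if=O_*(w)$, because $w\circ T\le w$ and all the derivatives $D^r\log T$, $r\ge1$, are bounded.

**Step 3: part (b).** Put $\rho=r_1^ar_2^b$ and $\eta=\log(\Theta/T)$, so that $\Phi=\rho f(Te^\eta)$. Let $[\,\cdot\,]_2$ denote the quadratic Taylor term in $\Delta$. Step 2 gives
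$$c_{10}=n\mathbb E[\rho-S_1^{q/2}]_2,\qquad c_{11}=n\mathbb E[\rho\eta]_2,\qquad c_{12}=\tfrac n2\mathbb E[\eta^2]_2 .$$
At $\theta=0$ we have $\rho=S_1^{q/2}$ and
$$\eta=\log\frac{\sqrt{S_1S_3-S_2^2}}{S_1}=\frac{\Delta_3-\Delta_1}2+\frac{\Delta_1^2-\Delta_3^2}4-\frac{\Delta_2^2}2+O(|\Delta|^3).$$
By (13),
$$c_{10}(0)=0,\qquad c_{11}(0)=-1+\tfrac q4(1-5)=-1-q,\qquad c_{12}(0)=\tfrac18(5+5-2)=1.$$
Since $\log(T/\theta)=O(\theta)$, we also have $(D^jf)\circ T=D^jf+O(\theta w)$. Hence $A_1f=D^2f-(q+1)Df+O(\theta w)$, which is (b).

**Step 4: part (c).** The homogeneous polynomial $(ax^q+by^q)/q-x^ay^b$ vanishes to second order on $x=y$. So it equals $(x-y)^2B(x,y)$ for a polynomial $B$, and differentiating twice in $x$ gives $B(1,1)=ab/2$.

Taking $(x,y)=(\varphi(\zeta_1),\varphi(\zeta_2))$ shows that $1-J=O(\theta^2)$. As $J$ is smooth on $[0,\pi]$, this gives $1-J=O_*(\theta^2)$.

Taking $(x,y)=(r_1,r_2)$ instead gives
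$$1-P1=\frac{\theta^2}{Z_n}\,\mathbb E\Big[\Big(\frac{r_2-r_1}\theta\Big)^2B(r_1,r_2)\Big].$$
The integrand is always bounded by $S_3|B(r_1,r_2)|$. On $|\Delta|\le\delta$ it is smooth, because there
$$\frac{r_2-r_1}\theta=\frac{2\Delta_2+\theta\Delta_3}{r_1+r_2}.$$
Its Taylor series begins with $\frac{ab}8(2\Delta_2+\theta\Delta_3)^2$. The argument of Step 2 now yields
$$1-P1=\frac{ab\,\theta^2}{8n}\operatorname{Var}(2XY+\theta Y^2)+O(\theta^2/n^2).$$
Since $\theta(2XY+\theta Y^2)=\varphi(\zeta_2)^2-\varphi(\zeta_1)^2$, the main term is $\psi/n$. The variance is smooth in $\theta$, is positive for $\theta>0$, and equals $8$ at $\theta=0$. Comparison with (a) gives $A_11=-\psi$. $\square$

### A.2 Proof of Lemma 5

By (2) and Step 1 above, $v=1/T-1/\theta$ is smooth and positive on $[0,\pi]$. The reciprocals $u_\ell=1/\theta_\ell$ satisfy $u_{\ell+1}=G(u_\ell)$, where $G(u)=u+v(1/u)$. Thus $u_\ell\asymp u_0+\ell$, which says that $\theta_\ell\asymp\tau_\ell$. In particular, $\sum_\ell u_\ell^{-2}\le C$.

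Summing $\log(\theta_j/\theta_{j+1})=\theta_j/(3\pi)+O(\theta_j^2)$ over $j<\ell$ gives the second claim.

For the last claim, note that on $u\ge1/\pi$ we have $|G'-1|\le Cu^{-2}$, and $|G^{(i)}|\le C_iu^{-i-1}$ for $i\ge2$. We show by induction on $d\ge1$ that $|D^du_\ell|\le C_du_0$ for all $\ell$. The chain rule and the induction hypothesis give
$$|D^du_{\ell+1}|\le(1+Cu_\ell^{-2})|D^du_\ell|+C\sum_{i=2}^du_\ell^{-i-1}u_0^i\le(1+Cu_\ell^{-2})|D^du_\ell|+C'u_0u_\ell^{-2}.$$
Since $|D^du_0|=u_0$ and $\sum_\ell u_\ell^{-2}\le C$, the induction closes.

As $u_0\le u_\ell$, it follows that $D^d\log\theta_\ell=O(1)$ for every $d\ge1$. The chain rule then gives $f\circ T^j=O_*(\tau_m(\theta_j)^r)$. Finally, $\tau_m(\theta_j)=1/(u_j+m)\asymp\tau_{m+j}$. $\square$

### A.3 Proof of Theorem 8

By (1),
$$1-M_{n,L}=\sum_{j<L}P^j(1-P1)+P^L(1-J).$$
The last term tends to $0$ by (8), and the sum increases and is at most $1$. So the limit exists, and
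$$1-M_{n,\infty}=\sum_{j\ge0}P^j(1-P1).$$

Let $H$ be the expression in square brackets in the theorem. We will show that $H=O(\theta)$ and
$$H-PH=\psi/n+O(\theta^2/n^2).\tag{15}$$
This suffices. Indeed, since $\psi\asymp\theta^2$, Proposition 4(c) and (15) give $H-PH=(1+O(1/n))(1-P1)$ pointwise. Applying the positive operators $P^j$, summing over $j$, and using $P^LH\to0$, we get $H=(1+O(1/n))(1-M_{n,\infty})$.

Put
$$U(y)=3\pi ab\,y-\kappa\,\mathbb E\log\Big(1+\frac y{3\pi\gamma}\Big),\qquad g(\theta)=\frac{U(n\theta)}{n^2},\qquad \widetilde\Psi=\sum_{j\ge0}\chi(\theta_j).$$
By (7), $H=g+\widetilde\Psi/n$. Lemma 5 gives $\widetilde\Psi=O_*(\theta^2)$, and clearly $\widetilde\Psi-\widetilde\Psi\circ T=\chi$. Therefore
$$\widetilde\Psi-P\widetilde\Psi=\chi+O(\theta^2/n).\tag{16}$$

Let $x=y/(3\pi)$ and $V(x)=q\,\mathbb E[(\gamma+x)^{-1}]$. Then $V(0)=1$ and
$$U'(y)=3\pi ab\,(1-V(x))=3\pi abq\,\mathbb E\Big[\frac{x}{\gamma(\gamma+x)}\Big].$$
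Integration by parts gives $\mathbb Ef'(\gamma)=\mathbb E[(1-q/\gamma)f(\gamma)]$ for $f(\gamma)=(\gamma+x)^{-1}$. This says that $xV'=(q+x)V-q$, or equivalently
$$y^2U''-\Big(qy+\frac{y^2}{3\pi}\Big)U'+ab\,y^2=0.\tag{17}$$

Since $q\ge2$, we have $\mathbb E\gamma^{-2}<\infty$. The two formulas for $U'$ then give
$$U'-3\pi ab=O\Big(\frac1{1+y}\Big),\qquad U''=O\Big(\frac1{(1+y)^2}\Big),\qquad (y\partial_y)^jU'=O\Big(\frac y{1+y}\Big)\quad(j\ge0).$$
The last bound uses $|(x\partial_x)^j\frac x{\gamma+x}|\le C_j\frac x{\gamma+x}$. Together with $U(0)=0$, it shows that $g=O_*(\theta\tau_n)$. In particular, $H=O(\theta)$.

Now take $y=n\theta$. Proposition 4(a,b) and the bound $\tau_n\le\min(\theta,1/n)$ give
$$Pg=g\circ T+\frac{y^2U''-qyU'}{n^3}+O(\theta^2/n^2).$$
Taylor's theorem, (2) and the bounds on $U'$ and $U''$ give
$$\begin{aligned}g-g\circ T&=\frac{(\theta-T)\,U'}n+O\Big(\frac{\theta^4}{(1+y)^2}\Big)\\&=\frac{3\pi ab\,(\theta-T)}n+\frac{y^2}{n^3}\Big(\frac{U'}{3\pi}-ab\Big)+O(\theta^2/n^2).\end{aligned}$$
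By (17), the terms with the factor $n^{-3}$ cancel in $g-Pg$. Hence
$$g-Pg=\frac{3\pi ab\,(\theta-T)}n+O(\theta^2/n^2).$$
Adding $1/n$ times (16) and using (7) proves (15). $\square$
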